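# Design-free lower bounds for difference-based estimation of residual variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider estimators of residual variance that are sums of squared pseudo-residuals, each involving at most $m+1$ consecutive observations, and that are unbiased for polynomials of degree less than $p$. The design points are distinct but otherwise arbitrary, and all weights are allowed. Put $q=m-p+1$. For normal errors and every sample size $n$, the variance is shown to be at least $(2+1/q)\sigma^4/n$ if $p\le2$ or $m=p$. For general $p$ the bound holds with $1/q$ replaced by $\{1-o(1)\}/q$ as $q\to\infty$, uniformly in $p$, $n$ and the design. For every $m$ and $p$, suitable asymptotically uniform designs attain the constant $2+1/q$ as $n\to\infty$.

*Some key words:* Chebyshev alternation; Divided differences; Efficiency; Irregular design; Nonparametric regression; Residual variance.

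## 1. INTRODUCTION

Let $y_i=r(x_i)+\varepsilon_i$ be observed at $x_1<\dots<x_n$, where the errors are independent and identically distributed with mean zero, variance $\sigma^2$ and fourth moment $(\kappa+3)\sigma^4$. A difference-based estimator of $\sigma^2$ has an order $m$, which limits the span of its differences, and a smoothness order $p$, meaning that the differences remove polynomials of degree less than $p$. A larger $p$ protects against bias at some cost in variance.

For $p=1$, Hall, Kay & Titterington (1990) found the optimal asymptotic variance $(\kappa+2+1/m)\sigma^4/n$. Seifert, Gasser & Wolf (1993) proved a minimax property of the estimator of Gasser, Sroka & Jennen-Steinmetz (1986), the GSJ-estimator, for general $m=p$. They also proposed an estimator with $m=3$ and $p=2$, and observed that its variance depends markedly on the design. The equidistant case has since been worked out. Dette, Munk & Wagner (1998) treated $m=p$, and Dai, Tong & Tong (2022) determined the best difference sequence for all $m$ and $p$. Efficient estimators are available if the span may grow with $n$ (Hall & Marron, 1990; Tong, Ma & Wang, 2013). Recent work on random designs concerns rates of convergence (Aronow & Lopatto, 2026; Dobriban et al., 2026).

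We ask how far the variance can be reduced, for given $m$ and $p$, when the coefficients, the weights and the design are all free. The equidistant calculations do not apply, since the constraints then change from one difference to the next. To our knowledge, the only design-free bound available is the one for $p=1$, which shows no cost for increasing $p$.

Our results compare an estimator of order $m$ with that of Hall, Kay & Titterington of the lower order
$$q=m-p+1.$$
In § 2 we show that their constant cannot be beaten if $m=p$ or $p\le2$. This covers all orders $m\le3$, and so every estimator in Table 1 of Seifert et al. (1993). For the remaining orders we obtain the same excess variance up to an absolute factor, and up to a factor tending to one as $q\to\infty$. Designs attaining the constant are constructed in § 3. In § 4 we discuss random designs, ties and weights.

## 2. LOWER BOUNDS FOR ARBITRARY DESIGNS

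### 2·1. *Finite sample variance*

*Definition 1.* Let $1\le p\le m<n$. An estimator of type $(m,p)$ is
$$\hat\sigma^2=\sum_\nu(d_\nu'y)^2=y'Ay,\qquad A=(a_{ij})=\sum_\nu d_\nu d_\nu',\qquad \operatorname{tr}(A)=1,$$
where each $d_\nu\in\mathbb R^n$ is supported by $m+1$ consecutive indices and is orthogonal to every polynomial of degree less than $p$, evaluated at the design.

Neither the number nor the norms of the $d_\nu$ are prescribed. Define the variance factor
$$V=n\operatorname{tr}(A^2)\ \ge\ 1+n\sum_{i\ne j}a_{ij}^2. \tag{1}$$
For normal errors, $\operatorname{var}(\hat\sigma^2)=2\sigma^4V/n+4\sigma^2r'A^2r$. A lower bound on $V$ therefore bounds the variance and the mean squared error at every $r$. For general errors and polynomial $r$ of degree less than $p$,
$$\operatorname{var}(\hat\sigma^2)=\sigma^4\Big\{2\sum_{i\ne j}a_{ij}^2+(\kappa+2)\sum_ia_{ii}^2\Big\}, \tag{2}$$
which is at least $(\kappa+2V)\sigma^4/n$ if $\kappa\ge0$.

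The rows of $A$ sum to zero, so that
$$\sum_{i\ne j}a_{ij}=-1. \tag{3}$$
At most $2mn$ of these terms are nonzero. The Cauchy–Schwarz inequality gives $V\ge1+1/(2m)$, the bound of Hall, Kay & Titterington (1990).

To make use of $p$ we pass to partial sums. Call $[x_k,x_{k+1}]$ gap $k$, and call the set of gaps $\{i,\dots,i+m-1\}$ window $i$, for $i=1,\dots,n-m$. Vectors and matrices are extended by zero to all integer indices. For a coefficient vector $d$ put $\alpha(k)=\sum_{i\le k}d(i)$. Then $\alpha$ is supported by a window, and summation by parts gives
$$\sum_k\alpha(k)\int_{x_k}^{x_{k+1}}P(x)\,dx=0\qquad(\deg P\le p-2). \tag{4}$$
An interval of indices always means a set of consecutive integers, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2·2. *Estimators of minimal order*

For an interval $G$ of at least $p$ gaps, let $\mathcal F_p(G)$ be the space of sequences $f(k)=(-1)^k\alpha(k)$ with $\alpha$ supported by $G$ and satisfying (4). We say that $f$ alternates weakly at $t_1<\dots<t_s$ if the numbers $(-1)^jf(t_j)$ are all nonnegative or all nonpositive. The following lemma says that $\mathcal F_p(G)$ is a discrete Chebyshev space; see Karlin & Studden (1966) for the general theory.

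LEMMA 1. *The space $\mathcal F_p(G)$ has dimension $u=|G|-p+1$, and no nonzero element alternates weakly at $u+1$ points of $G$.*

*Proof.* For $p=1$ there is nothing to prove, so let $p\ge2$. A nonzero polynomial with zero integral over a gap changes sign inside it. Hence the map taking a polynomial of degree at most $p-2$ to its integrals over $p-1$ given gaps is bijective. This gives the dimension.

Suppose that $f$ alternates weakly at $t_1<\dots<t_{u+1}$, and let $Z$ consist of the other $p-2$ gaps of $G$. Choose $P\ne0$ of degree at most $p-2$ with zero integral over each gap in $Z$. It has one simple zero inside each of these gaps and no other zeros. Its sign on gap $t_j$ is therefore $(-1)^{t_j-j}$, up to a common factor. All terms in (4) then have the same weak sign, and so $\alpha(t_j)=0$ for all $j$. Thus $\alpha$ is supported by $Z$, and (4) together with the bijectivity above gives $\alpha=0$. □

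THEOREM 1. *For every design and every $p$, an estimator of type $(p,p)$ has $V\ge3/2$.*

*Proof.* Here $u=1$ for each window, so each $\alpha$ alternates in sign by Lemma 1. Consequently
$$\sum_kd(k)^2+2\sum_kd(k)d(k+1)=2\sum_k\alpha(k)\alpha(k+1)-2\sum_k\alpha(k)\alpha(k+2)\le0.$$
Summing over the pseudo-residuals gives $2\sum_ka_{k,k+1}\le-1$. Hence $2\sum_ka_{k,k+1}^2\ge1/(2n)$, and (1) applies. □

The sign property used here is closely related to the inequality of Erdős & Turán (1940) for adjacent Lagrange polynomials. The value $3/2$ is the limiting variance factor of the estimator of Rice (1984). No choice of order, weights or design takes a GSJ-estimator below it.

### 2·3. *Estimators unbiased for straight lines*

For $m>p$ the partial sums need not alternate. When $p=2$ we argue instead that a matrix with too small a norm cannot annihilate any increasing vector.

THEOREM 2. *For every design and every $m\ge2$, an estimator of type $(m,2)$ has*
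$$V\ge1+\frac1{2(m-1)}.$$

*Proof.* By Theorem 1 we may assume $m\ge3$. Write $\tau_k=k(k+1)/2$ for $k\ge0$ and $\tau_k=0$ for $k<0$. Identify a pair $i<j\le i+m$ with the interval of gaps $I=\{i,\dots,j-1\}$. There are $mn-\tau_m$ such intervals. With $t=2qn$, put $u_I=1+ta_{ij}$. We shall prove
$$\sum_Iu_I^2\ge n-2m+1. \tag{5}$$
By (3), the left side equals $mn-\tau_m-t+t^2\sum_{i<j}a_{ij}^2$. Since $\tau_m\ge2m-1$, inequality (5) yields $t^2\sum_{i<j}a_{ij}^2\ge t-qn=qn$. The theorem then follows from (1).

*Step 1: selection of a stretch of windows.* Assign each $I$ to one window containing it, and let $z_i$ be the sum of $u_I^2$ over the intervals assigned to window $i$. Put $S_0=0$ and $S_i=\sum_{j\le i}(z_j-1)$. If (5) fails, then $S_{n-m}<-(m-1)$.

Let $b$ be the first index with $\max_{i\le b}S_i-S_b>m-1$, and let this maximum be attained at $a-1$. The increments of $S$ are at least $-1$, so $b-a+1\ge m$. Moreover
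$$S_b<S_{a-1}-(m-1)\le S_i\le S_{a-1}\qquad(a-1\le i<b).$$
Together with $z_i\ge0$, this gives two properties of $z_a,\dots,z_b$.

(i) The first $\rho$ terms have sum at most $\rho$, and the last $\rho$ terms have sum less than $\rho$, for $\rho\ge1$.

(ii) Any $m$ consecutive terms, preceded by $v$ terms and followed by $w$ terms, have sum at most $m+\min(v,w,m-1)$.

*Step 2: a test vector.* Let $K=\{a+m-1,\dots,b\}$ and $c_I=|I\cap K|$. The windows meeting $K$ are exactly $a,\dots,b$. Choose $g$ with $g_{k+1}-g_k=1$ for $k\in K$ and $g_{k+1}=g_k$ otherwise. Since $A$ annihilates constants and $x=(x_1,\dots,x_n)'$,
$$0=t\,g'Ax=-t\sum_{i<j}a_{ij}(g_j-g_i)(x_j-x_i)=\sum_{j=a}^{b+m-1}(x_{j+1}-x_j)F_j, \tag{6}$$
where $F_j=\sum_{I\ni j}(1-u_I)c_I$.

Let $Z_j$ be the sum of $z_i$ over those windows $i\in\{a,\dots,b\}$ that contain $j$, and put
$$N_j=\frac{(\sum_{I\ni j}c_I)^2}{\sum_{I\ni j}c_I^2}\ \ge\ \frac{\sum_{I\ni j}c_I}{\max_{I\ni j}c_I}. \tag{7}$$
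Every $I\ni j$ with $c_I>0$ is assigned to a window counted in $Z_j$. By the Cauchy–Schwarz inequality, $F_j\ge0$ if $Z_j\le N_j$, and $F_j>0$ if $Z_j<N_j$. We show that the first condition holds for all $j$ and the second for some $j$, contradicting (6).

*Step 3: the ends.* Let $j=a+\rho-1$ with $1\le\rho\le m$, so that $j\le\min K$. By (i), $Z_j\le\rho$. For $e=0,\dots,\rho-1$ there are $\rho-e$ intervals that contain $j$ and end at $\min K+e$. They have $c_I=\min(e+1,|K|)$, which is at least $(e+1)/\rho$ times the maximum in (7). Hence
$$N_j\ge\frac1\rho\sum_{e=0}^{\rho-1}(\rho-e)(e+1)=\frac{(\rho+1)(\rho+2)}6\ge\rho.$$
The case $j\ge\max K$ is symmetric, and there (i) gives $Z_j<N_j$.

*Step 4: the interior.* Let $v=j-\min K$ and $w=\max K-j$ be positive. By symmetry assume $v\le w$. By (ii), $Z_j\le m+\min(v,m-1)$. Counting the intervals that contain two given gaps, we have
$$\sum_{I\ni j}c_I=\sum_{e=-v}^w\tau_{m-|e|},\qquad \max_{I\ni j}c_I\le\min(m,v+w+1).$$

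If $v\le m-3$, then (7) gives
$$N_j\ge\frac1m\sum_{e=-v}^{m-1-v}\tau_{m-|e|}=\frac{(m+1)(m+2)}6+\frac{v(m-1-v)(m+1)}{2m}\ge m+v.$$
In the first inequality we have dropped terms if $v+w+1\ge m$, and otherwise included smaller terms in an average.

If $v\ge m-2$ and $m\ge4$, then
$$\sum_{I\ni j}c_I\ge m(m+1)(2m+1)/6-2\ge m(2m-1),$$
and so $N_j\ge2m-1$.

If $m=3$, the six numbers $c_I$ are $1,2,2,3$ and two further numbers from $\{2,3\}$. Then $N_j$ is $144/26$, $169/31$ or $196/36$, each of which exceeds $2m-1=5$. □

Both proofs bound the off-diagonal sum in (1). By (2), if $p\le2$ or $m=p$, the variance at polynomial $r$ of degree less than $p$ is thus at least $(\kappa+2+1/q)\sigma^4/n$ for every value of $\kappa$.

### 2·4. *General orders*

When $p$ is large, a window contains far more than $q$ gaps. The next lemma shows that slowly varying partial sums are nevertheless concentrated on $q$ gaps determined by the design. Part (a) is Chebyshev's alternation theorem in the present setting, and (b) follows by the classical method of counting sign changes against the alternating element.

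LEMMA 2. *Let $u=|G|-p+1\ge1$.*

(a) *There are $\xi\in\mathcal F_p(G)$ and $T\subseteq G$ such that $\max|\xi|=1$, $|T|=u$, and $\xi$ takes the values $\pm1$ alternately along $T$.*

(b) *Let $f\in\mathcal F_p(G)$ and $\lambda>0$. Let $X\subseteq G$ be a union of $\rho$ disjoint intervals, with $|f|\le\lambda$ outside $X$. Suppose that $|f|\ge\lambda$ on $Y\subseteq X$, and that the signs of $f$ alternate along $Y$ within each of the intervals. Then $|Y|\le|T\cap X|+2\rho$.*

(c) *If $\alpha$ is supported by $G$ and satisfies* (4), *and $d(k)=\alpha(k)-\alpha(k-1)$, then*
$$\sum_{k\notin T}\alpha(k)^2\le2\|\alpha\|\,\|d\|. \tag{8}$$

*Proof.* (a) The case $u=1$ is trivial. Otherwise $\mathcal F_{p+1}(G)$ is a subspace of dimension $u-1$. Let $\xi$ be the normalized error of a best uniform approximation from this subspace to an element of $\mathcal F_p(G)$ outside it. By the characterization of best approximations (Cheney, 1966, Ch. 3), there is a nonzero vector $\mu$ orthogonal to the subspace, supported by at most $u$ points of $G$, with $\xi=\operatorname{sign}\mu$ on its support $T$.

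By Lemma 1, elements of $\mathcal F_{p+1}(G)$ interpolate arbitrary values at any $u-1$ points, so $|T|=u$. Suppose that $\mu$ had the same sign at two neighbouring points of $T$. A nonzero element of $\mathcal F_{p+1}(G)$ vanishing at the other $u-2$ points would then alternate weakly on $T$, contrary to Lemma 1.

(b) Changing the sign of $\xi$ if necessary, assume $f+\lambda\xi\ne0$. This sequence has weakly the sign of $f$ on $Y$, and weakly the sign of $\xi$ on $T\setminus X$. These points form at most $2\rho+1$ consecutive groups, within each of which the signs alternate. After deleting at most $2\rho$ points we have weak alternation throughout. Lemma 1 gives $|Y|+|T\setminus X|-2\rho\le u=|T|$.

(c) Let $\rho(\lambda)$ be the number of maximal intervals on which $\alpha>\lambda$, plus the number on which $\alpha<-\lambda$. Part (b), with $X=Y=\{k:|\alpha(k)|>\lambda\}$, gives $|X\setminus T|\le2\rho(\lambda)$. Integrate with respect to $\lambda^2$. The left side becomes the sum in (8). The right side becomes the total variation of $\alpha|\alpha|$, which is at most
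$$\sum_k\{|\alpha(k)|+|\alpha(k-1)|\}\,|d(k)|\le2\|\alpha\|\,\|d\|.\qquad\square$$

THEOREM 3. (a) *There is an absolute constant $c>0$ such that every estimator of type $(m,p)$, on every design, has $V\ge1+c/q$.*

(b) *For each $\eta>0$ there is $q_0$, depending only on $\eta$, such that every estimator of type $(m,p)$ with $q\ge q_0$, on every design, has*
$$V\ge1+\frac{1-\eta}{2q}.$$

*Proof.* Rescale the $d_\nu$ so that $\sum d_\nu d_\nu'=A/\operatorname{tr}(A^2)$, and put
$$W=I_n-\sum_\nu d_\nu d_\nu',\qquad M=\sum_\nu\alpha_\nu\alpha_\nu',\qquad\omega=\|W\|^2/n.$$
Then $\omega=1-1/V\le V-1$ and $\sum\|d_\nu\|^2=n(1-\omega)\le n$. It suffices to bound $\omega$ from below, and we may assume $\omega\le1/q$.

*Step 1: the size of $M$, and part* (a). Let $H=\operatorname{tr}(M)$ and $R(k)=\sum_jM_{j,j+k}$. For $k\ge1$,
$$D(k):=2H-2R(k)=\sum_\nu\sum_j\{\alpha_\nu(j+k)-\alpha_\nu(j)\}^2=\sum_{i,j}(I_n-W)_{ij}(k-|i-j|)_+.$$
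Applying the Cauchy–Schwarz inequality to the off-diagonal terms gives
$$|D(k)-nk(1-\omega)|\le nk(k\omega)^{1/2}. \tag{9}$$

Let $\beta_\nu$ be the part of $\alpha_\nu$ outside the set $T$ that Lemma 2 provides for its window. By (8), $\sum\|\beta_\nu\|^2\le2(Hn)^{1/2}$. Since $|T|=q$, separating the products with both indices in $T$ from the others yields
$$\frac1q\sum_{k=1}^qR(k)\le\frac H2+2\sum_\nu\|\alpha_\nu\|\,\|\beta_\nu\|\le\frac H2+3H^{3/4}n^{1/4}.$$
Thus $D(k)\ge H-6H^{3/4}n^{1/4}$ for some $k\le q$, while $D(k)\le2nq$ by (9). As $6H^{3/4}n^{1/4}\le3H/4+324n$, we obtain
$$H\le Cnq,\qquad C=1304. \tag{10}$$
Now take $k=16Cq$. Then $D(k)\le4H\le nk/4$, and (9) implies $3/4\le\omega+(k\omega)^{1/2}\le2(k\omega)^{1/2}$. This proves (a).

For (b), fix $0<\delta<1/10$ and let $q$ be sufficiently large in terms of $\delta$. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. We show that $M$ has at most about $2qn$ large entries near its diagonal. This forces averaged rows of $W$ to accumulate a sum near one within about $2q$ columns.

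*Step 2: the alternation sets move slowly.* Divide the windows into consecutive groups of $L=\lceil\delta q\rceil$, the last group possibly being smaller. Let $G_J$ be the union of the windows in group $J$, and let $\xi_J,T_J$ be given by Lemma 2 for $G_J$. Then $|T_J|\le Q:=(1+\delta)q$.

Let $T$ be the alternation set for $G=G_{J-1}\cup G_J$, so that $|T|\le|T_{J-1}|+L$. Both $\xi_{J-1}$ and $\xi_J$ lie in $\mathcal F_p(G)$. For a union $X$ of $\rho$ intervals, apply Lemma 2(b) with $\lambda=1$ to $\xi_J$ on $G\cap X$ and to $\xi_{J-1}$ on $G\setminus X$. This gives
$$|T_J\cap X|\le|T\cap X|+2\rho,\qquad|T_{J-1}\setminus X|\le|T\setminus X|+2\rho+2.$$
Adding the two inequalities, we find
$$|T_J\cap X|-|T_{J-1}\cap X|\le L+4\rho+2. \tag{11}$$

Partition the integers into cells, which are intervals of length $s=\lceil\delta^{-3}\rceil$. Let $U_J$ be the union of the cells contained in $T_J$, and let $\Omega=\bigcup_JU_J\times U_J$. For a cell $B$ put
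$$\phi_J(B)=(|T_J\cap B|-\delta s)_+/(1-\delta).$$
Then $\sum_B\phi_J(B)\le Q$, and $\phi_J(B)=s$ if $B\subseteq U_J$. At most $\delta^2Q$ cells have $\phi_J(B)>0$. Taking $X$ in (11) to be the union of the cells with $\phi_J>\phi_{J-1}$, we get
$$\sum_B\{\phi_J(B)-\phi_{J-1}(B)\}_+\le\frac{L+4\delta^2Q+2}{1-\delta}\le L\{1+O(\delta)\}.$$
There are at most $(n-m)/L\le(n-q)/L$ groups after the first. Bounding the maximum of a sequence by its first term plus its positive increments gives
$$|\Omega|\le\sum_{B,B'}\max_J\phi_J(B)\phi_J(B')\le Q^2+2Q(n-q)\{1+O(\delta)\}\le2qn\{1+O(\delta)\}. \tag{12}$$

*Step 3: few entries of $M$ are large.* For a pseudo-residual in group $J$, let $\gamma_\nu$ be the part of $\alpha_\nu$ outside $U_J$. Each cell $B$ outside $U_J$ contains a point $k_0\notin T_J$, and
$$\sum_{k\in B}\alpha_\nu(k)^2\le2s\,\alpha_\nu(k_0)^2+2s^2\sum_{k\in B}d_\nu(k)^2.$$
By (8) and (10),
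$$\sum_\nu\|\gamma_\nu\|^2\le4s(Hn)^{1/2}+2s^2n=O_\delta(nq^{1/2}).$$
If $(k,l)\notin\Omega$, then for every $J$ one of $k,l$ lies outside $U_J$. Therefore
$$\sum_{(k,l)\notin\Omega,\ |k-l|\le9q}|M_{kl}|\le2(18q+1)\sum_\nu\|\alpha_\nu\|\,\|\gamma_\nu\|=O_\delta(nq^{7/4}).$$
Define
$$\Lambda=\{(k,l):|k-l|\le9q,\ |M_{kl}|>q^{4/5}\}.$$
Only $O_\delta(nq^{19/20})$ of its elements lie outside $\Omega$, so (12) gives
$$|\Lambda|\le2qn\{1+O(\delta)\}. \tag{13}$$

Consider integers $h$ with $q^{4/5}/\delta\le h\le\delta q$. The number of mutually disjoint ranges $(\delta h,4h]$ available tends to infinity with $q$. By (13), we can therefore choose $h$ so that
$$\Lambda^\circ=\{(k,l)\in\Lambda:\delta h<|M_{kl}|\le4h\}\quad\text{satisfies}\quad|\Lambda^\circ|\le\delta qn. \tag{14}$$

*Step 4: averaged rows of $W$.* For $0\le k\le n-h$, let $w_k$ be the average of rows $k+1,\dots,k+h$ of $W$. Then $\sum_k\|w_k\|^2\le n\omega$. The partial sums of $w_k$ are
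$$\sum_{j\le l}w_k(j)=\theta(l)-E(l),\qquad E(l)=(M_{k+h,l}-M_{kl})/h, \tag{15}$$
where $0\le\theta\le1$, with $\theta(l)=0$ for $l\le k$ and $\theta(l)=1$ for $l\ge k+h$.

Let $n_k$ and $n_k^\circ$ count the elements of $\Lambda$ and $\Lambda^\circ$ in row $k$, and put
$$b_k=\tfrac12(n_k+n_{k+h})+n_k^\circ+n_{k+h}^\circ+h.$$
We claim that
$$\|w_k\|^2\ge(1-4\delta)^2/b_k\qquad\text{if }b_k\le4q. \tag{16}$$

Call column $l$ small if both $|M_{kl}|$ and $|M_{k+h,l}|$ are at most $\delta h$. For such a column $|E(l)|\le2\delta$. Any other column within distance $9q$ of both rows contributes to $n_k+n_{k+h}$, which is at most $8q$. The nearest small columns $l_-\le k$ and $l_+\ge k+h$ therefore lie within distance $9q$ of both rows, and
$$l_+-l_-\le n_k+n_{k+h}+h\le2b_k.$$

Suppose first that $|E(l)|>3$ for some $l$ between $l_-$ and $l_+$. The partial sums (15) at $l$ and $l_-$ then differ by at least $2-2\delta>\sqrt2$. The Cauchy–Schwarz inequality gives $\|w_k\|^2\ge1/b_k$.

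Suppose next that $|E|\le3$ throughout this range. Of the rows $k$ and $k+h$, select one with the smaller number of elements of $\Lambda$. A column in the range that is not small either contributes to $\Lambda$ in the selected row, or has an entry of modulus in $(\delta h,4h]$ in the other row, and so contributes to $\Lambda^\circ$. Hence $l_+-l_-\le b_k$. The partial sums at $l_+$ and $l_-$ differ by at least $1-4\delta$, and the Cauchy–Schwarz inequality completes the proof of (16).

Now $1/b\ge(4q-b)/(4q^2)$ for $b>0$, and the right side is negative for $b>4q$. Thus, for all $k$,
$$\|w_k\|^2\ge(1-4\delta)^2(4q-b_k)/(4q^2).$$
There are at least $n(1-\delta)$ values of $k$, since $h\le\delta q\le\delta n$. By (13) and (14),
$$\sum_kb_k\le|\Lambda|+2|\Lambda^\circ|+nh\le2qn\{1+O(\delta)\}.$$
Summing over $k$ gives $\omega\ge\{1-O(\delta)\}/(2q)$. Part (b) follows on choosing $\delta$ small. □

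Theorem 3 places no restriction on $p$ relative to $q$. The bound $1+1/(2m)$ of § 2·1 tends to one as $p\to\infty$ with $q$ fixed, whereas the present bounds do not depend on $p$. No attempt has been made to obtain useful numerical values of $c$ or $q_0$.

## 3. SHARPNESS OF THE BOUNDS

### 3·1. *A family of designs*

THEOREM 4. *Fix $1\le p\le m$. There are designs in $[0,1]$ with distinct points and $\max_i|x_i-i/n|\to0$, and estimators of type $(m,p)$ on them, such that $V\to1+1/(2q)$ as $n\to\infty$. For every Lipschitz continuous $r$ these estimators satisfy*
$$n\,\mathrm{MSE}(\hat\sigma^2)\to(\kappa+2+1/q)\sigma^4.$$

*Proof.* Let $e(z)=\sum_{k=0}^qe_kz^k$ be generated by an optimal sequence of order $q$ of Hall, Kay & Titterington (1990). It has $e(1)=0$, unit norm, and autocorrelations $-1/(2q)$ at lags $1,\dots,q$. For $\lambda>1$ put
$$d(z)=e(z)\prod_{j=1}^{p-1}(1-z/\lambda^j).$$
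This polynomial has degree $m$ and vanishes at $1,\lambda,\dots,\lambda^{p-1}$. On points of the form $x_i=a+b\lambda^i$, every shift of its coefficient sequence therefore annihilates polynomials of degree less than $p$.

Divide $1,\dots,n$ into consecutive blocks of lengths between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$. In each block take $x_i=a+b\lambda^i$, choosing $a$ and $b$ so that $x_i=i/n$ at both ends. Use all shifts lying inside a block, with equal weights, and let $\lambda=\lambda_n\to\infty$.

The coefficients of $d$ tend to those of $e$. Apart from $O(\sqrt n)$ rows with bounded entries, the rows of the band matrix $nA$ converge uniformly to the autocorrelation sequence of $e$. Hence $V\to1+1/(2q)$ and $n\sum a_{ii}^2\to1$.

For Lipschitz $r$, the bias is $r'Ar=O(n^{-1})$, because each block has width $O(n^{-1/2})$. Also $\|Ar\|=O(n^{-1})$. The variance differs from (2) by
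$$4\sigma^2\|Ar\|^2+4E(\varepsilon_1^3)\sum_ia_{ii}(Ar)_i=O(n^{-3/2}),$$
which proves the last assertion. □

For $m=p$, restoring the $O(\sqrt n)$ pseudo-residuals that straddle blocks does not change the limit. On these designs the ordinary GSJ-estimator of any fixed order thus reaches the bound of Theorem 1.

### 3·2. *Comparison with the equidistant design*

Table 1 compares the optimum over all designs with the best difference sequence for the equidistant design. The latter values are computed from the formulae in Dai et al. (2022). For $p=2$ and large $m$, the excess over the efficient value 2 is about $9/(4m)$ for the equidistant design. Its least possible value is $1/(m-1)$.

Table 1. *Limiting values of $n\operatorname{var}(\hat\sigma^2)/\sigma^4$ for normal errors*

| $m$ | $p$ | Equidistant design | Optimum over designs and weights |
|---|---|---|---|
| 2 | 2 | 3·89 | 3·00 |
| 3 | 2 | 3·00 | 2·50 |
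| 4 | 2 | 2·69 | 2·33 |
| 5 | 2 | 2·52 | 2·25 |
| 3 | 3 | 4·62 | 3·00 |
| 4 | 4 | 5·25 | 3·00 |

### 3·3. *Conclusions*

For $p\le2$ and for $m=p$, each polynomial degree removed beyond the constant costs exactly one unit of order on the most favourable design. In particular, the value $3\sigma^4/n$ achieved by the new estimator of Seifert et al. (1993) can be lowered to $2{\cdot}5\,\sigma^4/n$ within its type, and no further. The designs of Theorem 4 are locally very uneven. They serve to locate the limit and are not proposed for practical use.

For $3\le p<m$, Theorems 3 and 4 determine the least excess variance up to an absolute factor, and with its sharp constant as $q\to\infty$. We have not proved the exact inequality $V\ge1+1/(2q)$ in this range. The first undecided case is $m=4$, $p=3$.

## 4. SOME GENERALIZATIONS

### 4·1. *Random designs*

Suppose that the design is independent of the errors, and that almost surely its points are distinct and the estimator is of type $(m,p)$. Theorems 1–3 then hold for each realization. Since $\operatorname{var}(\hat\sigma^2)\ge E\{\operatorname{var}(\hat\sigma^2\mid x)\}$, the resulting variance bounds also hold unconditionally. No design density is required.

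### 4·2. *Multiple measurements*

The assumption of distinct points cannot be dropped. If each block in § 3·1 collapses to one point, the sequence of Hall, Kay & Titterington of the full order $m$ can be used within blocks. The estimator is then unbiased for every $r$, and $V\to1+1/(2m)$. For $p=2$, and for $m=p\ge2$, exact replication therefore permits a smaller asymptotic variance than any design with distinct points, however tightly clustered.

### 4·3. *General weights*

Seifert et al. (1993) found little gain from unequal weights in an equidistant example. On other designs the gain can be large. Let $m=p\ge2$, and arrange the first half of the points as in § 3·1. In the second half make all gaps equal except every $p$th, whose relative length tends to zero. Each window there contains one short gap, and its normalized divided difference tends to the normalized first difference across that gap. These first differences have disjoint supports, and each occurs $p$ times.

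If the two halves receive total weights $w$ and $1-w$, spread evenly within each half, then
$$V\to3w^2+2p(1-w)^2.$$
Equal weights give $(2p+3)/4$, whereas the best $w$ gives $6p/(2p+3)<3$. The gain from reweighting is thus unbounded in $p$, although by Theorem 1 it never brings $V$ below $3/2$.
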